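\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Critical Population and Gap Distribution of the Three-Group Evolutionary Minority Game with Slightly Dispersed Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Wang and Yuan predicted that the three-group evolutionary minority game passes from segregation to clustering at a population $N_c\sim d^2$, where $d$ is the switching threshold, independently of the reward-to-fine ratio $R$. We prove this law for long-time averages when the thresholds follow a shifted exponential distribution with mean $d$ and arbitrarily small relative width $\eta>0$. For $1/2\le R<1$, and for $N$ and $|d|$ large in terms of $R$ and $\eta$, the agents segregate if $N\le cd^2$ and cluster if $N\ge Cd^2$. The constants depend on neither $R$ nor $\eta$. The proof replaces the adiabatic approximation by an exact limit, a Markov chain in three variables. In this limit, for $(1-R)^4\ll N/d^2\ll1$, the wealth gap of an extreme group is uniformly distributed, contrary to the predicted exponential law, and the two gaps add up to $1/(1-R)$. The case $\eta=0$ is not covered.
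\end{abstract}

\maketitle

\section{Introduction}

Agent-based models ask what kind of population emerges when individuals compete for a scarce resource and abandon the strategies that fail. The Minority Game of Challet and Zhang \cite{challet} is the standard example. In its evolutionary version (EMG), Johnson and coworkers \cite{johnson} observed that the agents separate into two opposing camps. This was attributed to market impact, since an agent who randomizes tends to tip the outcome against itself \cite{lo2}. Hod and Nakar \cite{hod} observed the reverse, a clustering around cautious play, when the reward $R$ for winning is smaller than the unit fine for losing. The central problem is to locate the boundary between the two behaviors.

Chen, Wang and Yuan \cite{chen1} proposed an adiabatic approximation which places the boundary at $N_c\sim d^2/(1-R)^2$. Their simulations of the game with only three strategies gave a different law for large $|d|$, namely $N_c\sim d^2$. They explained it by a gap between the poorest member of an extreme group and the threshold, which makes switching intermittent \cite{chen2}. Their calculation assumes that the slow variables are in equilibrium, replaces the size of a switching event by its mean, and lets the gap perform a free random walk.

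Here we prove the law $N_c\sim d^2$ from both sides, uniformly in $R\in[1/2,1)$ and without these approximations. We make one change to the game: the thresholds have a relative spread $\eta>0$, which can be as small as we like. The payoffs are unchanged, so the gaps remain. We also determine the gap distribution in a wide part of the segregated phase. There the gap does not perform a free random walk. It is driven back and forth between zero and a well-defined maximum.

We use the fluid-limit method of queueing theory \cite{dai} for the slow variables. The fast variables form a relative of Knight's reflected motion with inert drift \cite{knight}. In a fixed domain that motion has a uniform position and an independent Gaussian drift \cite{bass}. In our problem the domain is created by the motion itself, and its size must be found. No result of these papers is assumed below.

\section{Phenomenology of the Three-Group Game}

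An odd number $N$ of agents repeatedly choose one of two rooms. Those in the minority gain $R$ and the others lose $1$. A common rule based on past outcomes recommends a room, and an agent follows it with probability $p\in\{0,1/2,1\}$. The three groups have sizes $N_0,N_m,N_1$, and $N_d=N_1-N_0$. Groups 0 and 1 are called extreme, and group m cautious. Payoffs depend only on who follows the recommendation, so the rule itself plays no role \cite{lo1}.

Each agent starts with wealth zero, a uniformly chosen $p$, and a threshold
\begin{equation}
(1-\eta+\eta\,\xi)\,d,\qquad d<0,\quad 0<\eta<1,
\end{equation}
where $\xi$ is exponential with mean one. When its wealth falls below its threshold, the agent switches: its wealth returns to zero, and it draws $p$ and $\xi$ afresh. All draws are independent. The threshold has mean $d$ and standard deviation $\eta|d|$. The common threshold of Ref.~\cite{chen2} corresponds to $\eta=0$.

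We write $\av{X}$ for the limit of $t^{-1}\sum_{s<t}\E X_s$ along any sequence of times for which the limits used exist. The population is segregated if $\av{N_m}<N/3$ and clustered if $\av{N_m}>N/3$.

\begin{theorem}\label{main}
There are absolute constants $0<c<C$ with the following property. For every $R\in[1/2,1)$ and $\eta\in(0,1)$ there is $n_0$ such that, whenever $N,|d|\ge n_0$,
\begin{align*}
\av{N_m}&\le \frac N3-\frac{\sqrt N}{20(1-R)}\quad\text{if } N\le cd^2,\\
\av{N_m}&\ge \frac N3+\frac{\sqrt N}{20(1-R)}\quad\text{if } N\ge Cd^2 .
\end{align*}
\end{theorem}

Since the constants do not depend on $\eta$, the conclusion also holds if $\eta\to0$ slowly enough as $N$ and $|d|$ grow.

Let $\Delta_0$ and $\Delta_1$ be the gaps, that is, the smallest distances from wealth to threshold in groups 0 and 1. Put $\sigma_d^2=\sqrt{\pi/8}\,(N/3)^{3/2}/|d|$.

\begin{theorem}\label{gap}
Fix $\eta\in(0,1)$. For fixed $R\in[1/2,1)$, let $|d|\to\infty$ with $N/d^2\to\nu\in(0,\infty)$, and take any subsequential limit of the time-averaged law of
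\[
\big((1-R)\Delta_0,\ (1-R)\Delta_1,\ N_d/\sigma_d\big).
\]
As $\nu\to0$ and $R\to1$ with $\nu/(1-R)^4\to\infty$, these limits converge to the law of $(U,1-U,Z)$, where $U$ is uniform on $[0,1]$ and $Z$ is an independent standard Gaussian.
\end{theorem}

In this regime Ref.~\cite{chen2} predicts that $(1-R)\Delta_0$ is exponential with mean one. The variance $\sigma_d^2$, on the other hand, is exactly the one given by its intermittency correction.

\section{Description of the Adiabatic Limit}

In this section and the next, $R$ and $\eta$ are fixed, and $o(1)$ refers to $N,|d|\to\infty$. The letters $c,C$ denote absolute constants. Primed constants and those in $O(\cdot)$ may depend on the fixed parameters.

\subsection{Wealth balance}

Let $a_i=1$ if agent $i$ follows the recommendation, and $a_i=-1$ otherwise. Let $S$ be the sum of the cautious actions, so that the majority action is $\sigma=\mathrm{sign}(N_d+S)$. We measure wealth in units of $(1+R)/2$ and put
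\begin{equation}
\eps=\frac{1-R}{1+R}\le\frac13,\quad D=\frac{2|d|}{1+R},\quad \rho=\frac N{3D},\quad K=\frac{\sqrt{N/3}}{D},\quad u=\frac{N_d}{\rho},\quad w=Ku=\frac{N_d}{\sqrt{N/3}} .
\end{equation}
In each round agent $i$ loses $\eps+a_i\sigma$. Note that $K^2$ and $N/d^2$ agree up to absolute factors.

The \emph{cushion} $z_i$ is the amount that agent $i$ can lose without any risk of switching. It starts at $\alpha D$, where $\alpha=1-\eta$. A loss $\lambda$ changes it to $(z_i-\lambda)^+$ and causes a switch with probability
\begin{equation}\label{hazard}
1-\exp[-(\lambda-z_i)^+/(\eta D)]\le 2/(\eta D).
\end{equation}
Given the history, the distances from wealth to threshold are the cushions plus independent exponential variables of mean $\eta D$.

For a cautious agent, the conditional mean of $a_i\sigma$ is the probability that the other agents are tied. It is nonnegative, so the conditional mean of $e^{-\eps(\eps+a_i\sigma)}$ is at most $e^{-\eps^2/2}$. Summing over the last time at which the agent entered the group or had cushion zero, we find at all times
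\begin{equation}\label{cautious}
\E[e^{\eps(z_i-\alpha D)};\ i\text{ cautious}]\le(1-e^{-\eps^2/2})^{-1}.
\end{equation}

Let $b$ be the mean number of agents entering each group per round. Let $O_e$ and $O_m$ be the mean total amounts per round by which extreme and cautious agents overshoot their thresholds. Let $\gamma\ge0$ be the growth rate of the expected total cushion of the extreme agents. By (\ref{cautious}) the corresponding rate for the cautious agents is zero. Following the total distance to threshold gives
\begin{equation}\label{two}
2bD+O_e=\eps\av{N_0+N_1}+\av{N_d\sigma}+\gamma,\qquad bD+O_m=\eps\av{N_m}+\av{S\sigma}.
\end{equation}
Hence
\begin{equation}\label{balance}
\eps\av{N-3N_m}=2\av{S\sigma}-\av{N_d\sigma}+O_e-2O_m-\gamma .
\end{equation}
The first two terms on the right are the market impact and the market inefficiency compared in Ref.~\cite{chen1}.

\subsection{Slow variables}

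Let $x$ and $y$ be the smallest cushions in groups 1 and 0, truncated at $D$. Given $\delta>0$, call a round \emph{good} if at its start:
\begin{itemize}
\item[(i)] all group sizes are within $\delta N$ of $N/3$;
\item[(ii)] $x,y\le\delta D$;
\item[(iii)] in each extreme group at least $(1-\delta)\eta N/3$ agents have exactly the smallest cushion, and at most $(1+\delta)\eta N/3$ have cushion below 2.
\end{itemize}

\begin{proposition}\label{slow}
One can choose $\delta=o(1)$ so that the long-time fraction of rounds that are not good is at most $\beta=e^{-\sqrt N}+e^{-\sqrt D}$. Moreover $\gamma\le N\beta$.
\end{proposition}

\emph{Proof.} It suffices to treat each fixed $\delta$, with $\beta'=C'(e^{-c'N}+e^{-c'D})$ in place of $\beta$. In this proof the units of time, cushion and mass are $D/\eps$ rounds, $D$ and $N$.

\emph{Step 1: fluid paths.} A state consists of cushion distributions $\mu_+,\mu_-,\mu_m$ on $[0,\infty]$, for groups 1, 0 and m, with total mass one. We use the weak topology. Let $M$ be the mass of $\mu_+$ minus that of $\mu_-$.

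A \emph{fluid path} consists of an initial state with $\mu_m$ carried by $[0,1]$, and functions $H,B$ with $|H'|\le1/\eps$ and $0\le B'\le1/(\eps\eta)$, subject to the following rules.
\begin{itemize}
\item The cumulative losses of the groups are $L_\pm(t)=t\pm H(t)$ and $L_m(t)=t$.
\item Mass enters each group at cushion $\alpha$ and at rate $B'$. The total mass stays equal to one.
\item Mass with cushion $z$ at time $s$ has cushion $z-L(t)+L(s)+J$ at time $t$, where $J=(\max_{[s,t]}L-L(s)-z)^+$ is its reflection at zero. A fraction $e^{-J/\eta}$ of it survives.
\item $H'=\mathrm{sign}(M)/\eps$ almost everywhere on $\{M\ne0\}$.
\end{itemize}
These rules are preserved under limits and time shifts. Fluid paths therefore form a compact set under locally uniform convergence.

Let $W$ be the total cushion and let $V=\int(z-1)^+\,d(\mu_++\mu_-)$. We count mass at infinity as moving by $-L$. The increments of $W$ and $V$ are then finite and continuous in the path, and they differ by at most one.

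Fix a length of time and a tolerance. On any interval of that length, except with probability $\beta'$, the state of the game and the increments of $H=\sum\sigma/D$ and of $V$ are within that tolerance of a fluid path. To see this, note that the following hold with any prescribed accuracy outside an event of probability $\beta'$.
\begin{itemize}
\item The number of switches obeys the bound on $B'$, by (\ref{hazard}) and the Chernoff bound.
\item Order the entrants by time, and the initial members of each group by cushion. Cut these lists into blocks whose size is a small fixed fraction of $N$. In each block the exponential variables and the new strategies have their expected joint distribution, by Hoeffding's inequality.
\item $H$ follows its conditional drift, by Azuma's inequality. The conditional mean of $\sigma$ is $\mathrm{sign}(M)+o(1)$ when $M$ is bounded away from zero.
\item For all but a small fraction of the agents, the sum of $a_i\sigma/D$ over cautious rounds stays small. For the martingale part use the inequalities of Azuma and Markov. The drifts of $a_i\sigma$ are nonnegative and add up to at most $\sqrt N$ per round.
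\item The cautious mass initially above 1 is small, by (\ref{cautious}).
\end{itemize}
An agent survives exactly as long as its reflection is at most its exponential variable. So every limit of trajectories satisfying these statements with increasing accuracy is a fluid path. Compactness gives the claim.

\emph{Step 2: regular times.} Let $e_\pm=\mu_\pm(\{0\})$. For almost every $t$ the extreme groups lose mass at rates $e_\pm(L_\pm')^+/\eta$. When $M\neq0$ the smaller group has $L'<0$ and loses nothing. Thus $|M|$ never increases, and once $M=0$ the two rates are equal.

Call a time \emph{regular} if $M=0$ and $e_+,e_->0$. Before the first regular time one of the extreme groups loses no mass, so $B$ increases by at most one.

All times after a regular time are regular. Indeed, follow the two masses that were at zero, and call their cushions $z_+,z_-$. While these are below $\alpha$, they are the smallest cushions in their groups. If either is positive, its group loses no mass. Then neither group does, so neither mass is being reflected, and $(z_++z_-)'=-2$. Hence $z_+=z_-=0$ forever, and
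\begin{equation}\label{speeds}
L_\pm'=2e_\mp/(e_++e_-)>0 .
\end{equation}
In particular no cushion increases after a regular time.

On any path, the rate of reflection summed over all mass is $\eta$ times the total rate of loss $3B'$. Therefore
\begin{equation}\label{W}
W'=3B'-1-|M|/\eps .
\end{equation}

\emph{Step 3: equilibrium.} In the equilibrium state $\mu^*$, each group has an atom $\eta/3$ at zero and density $1/3$ on $(0,\alpha]$. The equilibrium path stays at $\mu^*$ with $H$ constant. We show that it is the only path on the whole time axis with bounded cushions.

By (\ref{W}), such a path is regular at all times and $B(t)-B(s)=(t-s)/3+O(1)$. A group loses at most $1/\eta$ times the increment of its $L$, so $L_\pm$ are unbounded in both directions. Define $s_\pm$ by $L_\pm(t)-L_\pm(s_\pm)=\alpha$. The extreme groups have masses $e_\pm+B(t)-B(s_\pm)$. Thus $e_\pm$ are continuous, and $e_+-e_-=B(s_+)-B(s_-)$. Also
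\[
L_\pm(s_\pm)-L_\pm(t-\alpha)=\pm[H(t)-H(t-\alpha)].
\]
Together with (\ref{speeds}), this gives
\begin{equation}\label{delay}
H'(t)=k(t)\,[H(t-\alpha)-H(t)],
\end{equation}
where $k\ge0$ is locally bounded.

Consequently the maximum of $H$ over $[t-\alpha,t]$ never increases, and the minimum never decreases. Their difference is bounded, so it has a limit $\omega$ as $t\to-\infty$. A limit of translates of the path has a constant maximum $H_*$ and a constant minimum $H_*-\omega$. On that path $(H_*-H)'\ge-k(H_*-H)$, so $H$ cannot return to $H_*$ after being below it. Hence $\omega=0$, and $H$ is constant.

The three groups are now identical. Their common atom satisfies $e=1/3-B(t)+B(t-\alpha)$ and $B'=e/\eta$. Thus $e$ obeys (\ref{delay}) with $k=1/\eta$. The same argument makes it constant, and then $e=\eta/3$.

A path that starts with all cushions at most 2 is regular after time 5, by (\ref{W}). Its cushions are therefore bounded by $2+5/\eps$ forever. Limits of late translates of such paths are of the kind just classified. So these paths approach the equilibrium path uniformly.

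\emph{Step 4: long times.} Let $r$ be the extreme mass with cushion above 1. We make three choices by compactness.

First, on a path starting at $\mu^*$ both extreme groups lose mass at once, and $L_\pm$ increase strictly. So every path starting in a suitable neighborhood $\mathcal U$ of $\mu^*$ is regular by time $\eps\eta/4$, and has $L_\pm(1)-L_\pm(0)\ge c'$. On such a path $L_\pm$ never fall by more than $\eta/4$.

Second, by Step 3 there are an integer $T_1$ and $r_0>0$ such that every path with initial mass at most $2r_0$ above cushion 2 is as close as we wish to equilibrium during $[T_1-1,2T_1]$. Call a state \emph{settled} if $r\le r_0$ and it lies in a fixed closed neighborhood of $\mu^*$ interior to $\mathcal U$.

Third, on every path either the increment of $V$ tends to $-\infty$ or the state tends to $\mu^*$. If $B$ is bounded, (\ref{W}) gives the first alternative. Otherwise the path becomes regular and $L_\pm\to\infty$. Mass at infinity then gives the first alternative, and its absence gives $r\to0$ and hence the second. So there is $T_2\ge2T_1$ such that every path, at some integer time up to $T_2$, has either reduced $V$ by more than 2 or entered a neighborhood of $\mu^*$ well inside the settled set.

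Apply Step 1 with length $T_2$ and a small tolerance. Call an integer time a \emph{failure} if the approximation fails on the interval starting there. Divide the trajectory of the game into successive stages of three kinds.
\begin{itemize}
\item From a failure, wait one unit of time.
\item From any other unsettled state, wait for the first integer time at which $V$ has fallen by one or the state is settled.
\item From any other settled state, wait a time $T_1$.
\end{itemize}
Every stage lasts at most $T_2$ and raises $V$ by at most $C'$. In a stage of the third kind, an extreme agent that enters or is reflected ends below $\alpha+\eta/2<1$, and every other extreme agent ends with a smaller cushion. So $r$ and $V$ do not increase, and the stage ends in a settled state.

Between consecutive failures, therefore, at most one stage of the second kind ends in a settled state. All other stages of that kind reduce $V$ by one. Since $V\ge0$ and $V(0)=0$, both $V$ and the number of stages of the first two kinds are at most $C'(1+\text{number of failures})$. This bounds $\gamma$.

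It remains to check that a stage of the third kind which follows another contains only good rounds. The game is close to equilibrium during the unit of time before each of its rounds. This gives (i) and the upper bound in (iii).

A short time $\tau$ earlier, about $\eta N/3$ members of each extreme group had cushion below $\tau/2$. Since then $L_\pm$ have increased by about $\tau$, with no appreciable fall. All but $O(\tau N)$ of these agents survive, and the survivors have all visited zero. The update of cushions preserves order, so they all hold the smallest cushion, which is small. This gives (ii) and the rest of (iii). \done

\subsection{Fast variables}

From now on a prime on a variable denotes its value after one round. Put
\[
\ell_+=(\eps+\sigma-x)^+,\qquad \ell_-=(\eps-\sigma-y)^+,\qquad \ell=\ell_++\ell_-,\qquad g=x+y .
\]
In a good round, (\ref{hazard}) gives
\begin{equation}\label{finite}
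x'=x-\eps-\sigma+\ell_+,\qquad y'=y-\eps+\sigma+\ell_-,\qquad w'=w-K_+\ell_++K_-\ell_-+\zeta .
\end{equation}
Here $K_\pm=K(1+o(1))$. Given the past and $\sigma$, the noise $\zeta$ has mean zero and $\E(\zeta^2+|\zeta|^3)=O(1/D)$. The first two equations fail only if all holders of a smallest cushion switch at once. This has probability at most $(2/\eta D)^{\eta N/4}$ and is negligible in all estimates below.

Let $\Phi$ be the Gaussian distribution function and $h=2\Phi-1$. The de Moivre--Laplace theorem gives, uniformly over good rounds,
\begin{equation}\label{clt}
\E[\sigma\mid\text{past}]=h(w)+o(1),\qquad \E[S\sigma\mid\text{past}]=\sqrt{N/3}\,[2\Phi'(w)+o(1)].
\end{equation}
Let $\psi$ be the function that vanishes on $(-\infty,1]$ and has $\psi''(w)=\min\{(w-1)^+,1\}$. It grows quadratically.

\begin{lemma}\label{bounds}
(a) If $K$ is bounded, then $\av{\psi(|w|)}\le CK(K+\av{|w|})+o(1)$.

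(b) If $K$ is bounded away from zero, then $\eps\av g\le C(1+\av{|u|})$.
\end{lemma}

\emph{Proof.} The increment of a bounded function of the state has average zero. In case (a), the functions used below are $O(ND)$ and change by $O(N)$ in a round without switches. A switch has probability $O(N/D)$. So rounds that are not good contribute $O(N^2\beta)=o(1)$. In case (b), the functions $u(x-y)$ and $g^2$ are $O(D^2)$, and $D^2\beta=o(1)$. We therefore restrict all averages to good rounds.

The quantity $x-y$ changes by at most 2. Also $x'=0$ when $\ell_+>0$, and $y'=0$ when $\ell_->0$. Hence the mean increment of $w(x-y)$ is at least $\frac12K\,\E[g'\ell]-2|w|$. This gives
\begin{equation}\label{gl}
K\av{g\ell}\le C(K+\av{|w|})+o(1)
\end{equation}
in case (a). Using $u(x-y)$ instead gives $\av{g\ell}\le C(1+\av{|u|})$ in case (b). Since $g'^2-g^2=(\ell-2\eps)(g+g')$, part (b) follows.

For (a), use $Q+100KQ_we^{-y/4}$, where
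\[
Q(w,x)=\psi(w)\,x+\frac2K\int_0^w\psi,\qquad Q_w=\partial_wQ .
\]
The function $Q_w$ is nonnegative, is nondecreasing in both variables, and vanishes for $w\le1$. Write $\mathcal E=K(K+|w|+Kg\ell)$, and first omit $\zeta$.

If $\sigma=1$, both $w$ and $x$ decrease, and so does $Q_w$. The reflection adds $\psi(w)\ell_+$ to $Q$, while the integral decreases by at least $\psi(w')\ell_+$. If $\sigma=-1$, the bounds $\psi''\le1$ and $\psi'(w)\le|w|$ show that $KQ_w$ increases by at most $C\mathcal E$. In both cases
\[
Q(w',x')-Q(w,x)\le-(\eps+\sigma)\psi(w)+2KQ_w\mathbf 1_{\{y<4/3\}}+C\mathcal E .
\]
When $w>1$ we have $\Prob(\sigma=1\mid\text{past})\ge0.8$. Since $y'\ge y-\eps+\sigma$, the mean of $e^{-y'/4}$ is then at most $0.96\,e^{-y/4}$. Thus the second part of the test function cancels the term containing $Q_w$. The total mean increment is at most $-0.6\,\psi(w)+C\,\E\mathcal E$.

The second $w$-derivative of the test function is $O(x+(1+|w|)/K)$, which is $o(D)$ in a good round. By Taylor's formula, restoring $\zeta$ adds $o(1)$. Now average, use (\ref{gl}), and repeat with the extreme groups exchanged. \done

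\begin{proposition}\label{fast}
Suppose that $K$ tends to a limit in $(0,\infty]$, again written $K$, and that $\av{|u|}$ stays bounded. The latter is automatic if the limit is finite. Along a subsequence, the process $(x,y,u,\sigma)$ seen from a typical round converges to a stationary process satisfying
\begin{equation}\label{chain}
x'=x-\eps-\sigma+\ell_+,\qquad y'=y-\eps+\sigma+\ell_-,\qquad u'=u-\ell_++\ell_- .
\end{equation}
If $K<\infty$, then $\Prob(\sigma=1\mid\text{past})=\Phi(Ku)$. If $K=\infty$, then $u\sigma=|u|$. The variables $g$ and $u$ are integrable, and
\begin{equation}\label{ident}
\E\ell_\pm=\eps,\qquad \E[(g+1)\ell]\le6\eps\,\E g,\qquad \E[u\sigma]-\tfrac12\E\ell^2=\eps(\E g-\eps).
\end{equation}
\end{proposition}

\emph{Proof.} Lemma \ref{bounds} gives tightness and integrability. The noise in $u$ has variance $O(1/\rho)$, and $\rho=K^2D\to\infty$. So (\ref{finite}) and (\ref{clt}) pass to the limit.

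In a stationary process every integrable increment has mean zero. The variable $\chi=u+x-y$ satisfies $\chi'=\chi-2\sigma$. The increments of $\chi$ and $\chi^2$ give $\E\sigma=0$ and $\E[\chi\sigma]=1$. Those of $x$ and $y$ then give $\E\ell_\pm=\eps$.

The increment of $g^2$ gives $\E[g\ell]\le2\eps\E g+2\eps^2$. One group has just won, so $g\ge1-\eps\ge2/3$, and the inequality in (\ref{ident}) follows.

Finally, $x'^2+\ell_+^2=(x-\eps-\sigma)^2$ and $y'^2+\ell_-^2=(y-\eps+\sigma)^2$. Adding and averaging,
\[
\E[(x-y)\sigma]=1+\eps^2-\eps\E g-\tfrac12\E\ell^2 .
\]
Subtract this from $\E[\chi\sigma]=1$. \done

The chain (\ref{chain}) takes the place of the one-variable equation for $N_d$ in Refs.~\cite{chen1,chen2}. The last identity in (\ref{ident}) says that the market inefficiency is determined by the sum of the two gaps.

\section{Critical Population and Intermittency Correction}

We first bound the length of the quiet intervals between switching events.

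\begin{lemma}\label{quiet}
In the stationary chain (\ref{chain}) with $K<\infty$, let $I$ be a Borel subset of $\{u:|Ku|\le w_0\}$. Then
\begin{equation}\label{exc}
\Phi(-w_0)\,\Prob(u\in I)\le\E[(g+1)\ell;\,u\in I].
\end{equation}
For $A\ge2\eps$ we also have
\begin{equation}\label{exc2}
\Phi(-w_0)\,\Prob(u\in I,\ \eps g\le A)\le\E[\min\{g+1,\,5A/\eps\}\,\ell;\,u\in I].
\end{equation}
\end{lemma}

\emph{Proof.} Call a time with $xy=0$ a contact. Until the next contact, $u$ is constant, $g$ decreases by $2\eps$ per round, and the outcomes are independent and identically distributed.

Suppose $x=0$. Until the next contact the partial sums of the outcomes stay in $(-g,0)$. By reversing the order of the steps, the expected number of visits to $-j$ before a return to $[0,\infty)$ equals the probability of ever reaching $-j$ \cite{feller}. This is at most one, so the expected waiting time is at most $g+1$. The case $y=0$ is symmetric. Stationarity gives
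\[
\Prob(u\in I)\le\E[g+1;\ xy=0,\ u\in I].
\]
At such a contact, $\ell\ge1$ with probability at least $\Phi(-w_0)$. This proves (\ref{exc}).

If $g\ge2A/\eps$ at a contact, the wait must last at least $g/(4\eps)$ rounds for $\eps g$ to come down to $A$. This has probability at most $5\eps$, and at most $A/(2\eps^2)+1$ rounds remain. The expected time spent with $\eps g\le A$ is thus at most $5A/\eps$. If $g<2A/\eps$, then $g+1\le5A/\eps$. This proves (\ref{exc2}). \done

\emph{Proof of Theorem \ref{main}.} Put $\Gamma=\eps\av{N-3N_m}/\sqrt{N/3}$. It suffices to show that, along any sequence with $N,D\to\infty$, eventually $\Gamma\ge1/5$ if $K\le c$, and $\Gamma\le-1$ if $K\ge C$.

\emph{Segregation.} Let $K\le1$. Lemma \ref{bounds}(a) gives $\av{|w|}\le C$ and $\av{\psi(|w|)}\le CK+o(1)$. An overshoot is at most $4/3$, so (\ref{two}) gives $O_m\le\frac43b\le\frac43(\eps N+\sqrt N)/D$. By (\ref{balance}), (\ref{clt}) and Proposition \ref{slow},
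\[
\Gamma\ge\av{4\Phi'(w)-wh(w)}-CK-o(1).
\]
On $[-1,1]$ the function being averaged is at least $4\Phi'(1)-h(1)>0.28$. It is therefore at least $1/4-C\psi(|w|)$ everywhere. Thus $\Gamma\ge1/4-CK-o(1)$, as required.

\emph{Clustering.} Suppose that $\Gamma\ge-1$ along a sequence on which $K$ tends to a limit in $[1,\infty]$. We bound this limit by an absolute constant.

Since $\av{S\sigma}\le\av{N_m}^{1/2}$, equation (\ref{balance}) gives
\[
\av{u\sigma}-O_e/\rho\le3/K+o(1).
\]
The ratio $O_e/\rho$ is bounded by (\ref{hazard}), and $N_d\sigma\ge|N_d|-2|S|$. So $\av{|u|}$ is bounded and Proposition \ref{fast} applies.

In a good round, the mean total overshoot of the extreme agents given $\sigma$ is $(1+o(1))\rho\ell^2/2$. Also, the conditional mean of $u\sigma$ is nonnegative. Fatou's lemma and (\ref{ident}) now give $\eps(\E g-\eps)\le3/K$ in the limit. As $\E g\ge2/3\ge2\eps$, we obtain
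\[
K<\infty,\qquad K\eps\,\E g\le6,\qquad K\eps\le9 .
\]
Since $\ell\le4/3$, it follows that $\E[wh(w)]=K\E[u\sigma]\le3+\frac43K\eps\le15$. Hence $\E|w|\le16$, and $\Prob(|w|\le32)\ge1/2$. Equations (\ref{exc}) and (\ref{ident}) give
\[
\tfrac12\Phi(-32)\le\E[(g+1)\ell]\le6\eps\,\E g\le36/K .
\]
This bounds $K$ independently of $R$ and $\eta$. \done

\section{Gap Distribution}

\emph{Proof of Theorem \ref{gap}.} In a good round the smallest distance to threshold in group 1 exceeds $x$ by a variable of mean $O(1/\rho)$, and likewise for group 0. The first limit in the theorem therefore yields a stationary chain (\ref{chain}), with $(\Delta_1,\Delta_0)=\frac{1+R}2(x,y)$. Its law is symmetric under exchange of the extreme groups, because the initial condition is.

In the second limit, to which $o(1)$ now refers, $K\to0$ and $\eps/\sqrt K\to0$. Constants in $O(\cdot)$ now depend only on the test functions. Lemma \ref{bounds}(a) gives $\Prob(|w|>2)\to0$. Put
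\[
v=\sqrt K\,u,\qquad(\hat x,\hat y,\hat g)=\eps(x,y,g),\qquad\kappa=\sqrt{2/\pi}.
\]
For bounded $v$, the mean outcome is $h=\kappa\sqrt K\,v\,(1+o(1))$. We must show that $\hat g\to1/2$, that $\hat x$ becomes uniform on $[0,1/2]$, and that $v$ becomes an independent Gaussian of variance $1/(2\kappa)$.

Let $P$ be the law of $(v,\hat x,\hat y)$. Let $\Lambda_\pm$ be the laws of $(v,\hat g)$ weighted by $\ell_\pm/\eps$. These are probability measures by (\ref{ident}). Allow infinite values and pass to a subsequence on which all three converge. We use the same symbols for the limits. Each identity below states that a test function has mean increment zero.

\emph{Step 1: balance of the reflections.} By (\ref{exc2}), $P(\hat g\le A)\le CA+o(1)$. So the limit has no mass at $\hat g=0$.

Take the test function $G(\hat g)$, with $G'$ smooth and compactly supported. Since $g'-g=\ell-2\eps$, division by $\eps^2$ gives
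\begin{equation}\label{marg}
\Lambda_+(G')+\Lambda_-(G')=2P(G').
\end{equation}
Thus $\hat g$ has the same law under $P$ and under $(\Lambda_++\Lambda_-)/2$.

The test function $f(v)G(\hat g)$, divided by $\eps\sqrt K$, gives $\Lambda_+(f'G)=\Lambda_-(f'G)$. Taking $f$ compactly supported shows that $\Lambda_+=\Lambda_-$ on $\{|v|<\infty\}$. Taking $G=1$ and $f'$ constant near each infinity shows that they have the same $v$-marginal.

\emph{Step 2: the law of $v$.} Let $G\ge0$ be smooth, zero near 0 and constant near $\infty$. Take the test function $f(v)G(\hat g)e^{-\lambda\sqrt Kx}$, with $f$ and its first two derivatives bounded.

Split each round into the free move, in which the terms $\ell_\pm$ are omitted, and the reflection. Reflection at $x=0$ contributes $-\sqrt K\ell_+[(f'+\lambda f)G+o(1)]$. Reflection at $y=0$ contributes $o(\sqrt K)\ell_-$, because there $\sqrt Kx\to\infty$ on the support of $G$. Hence
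\begin{equation}\label{layer}
\Lambda_+\big((f'+\lambda f)G\big)=\frac{\sqrt K}\eps\,\E\big[q_\lambda fGe^{-\lambda\sqrt Kx}\big]+o(1),\qquad q_\lambda=\frac{\E[e^{\lambda\sqrt K(\eps+\sigma)}\mid u]-1}K .
\end{equation}
The function $q_\lambda$ increases with $v$, and tends to $\lambda\kappa v+\lambda^2/2$ on bounded sets.

Take $\lambda=10$, so that $1\le q_\lambda\le C$ on $[-2,2]$. A nonnegative bump $f$ supported there shows that $(\sqrt K/\eps)\E[Ge^{-\lambda\sqrt Kx};|v|\le1]$ is bounded. So in the limit $|\Lambda_+(f'G)|\le C'\sup|f|$ for every $f$ supported in $(-1,1)$. This excludes an atom at $v=0$.

Next take $\lambda=1$, so that $q_\lambda\le0$ for $v\le-2$. Choose $f\ge0$ supported there, with $|f'|\le1$ and an arbitrarily large constant value near $-\infty$. Then $\Lambda_+(fG)\le\sup G$, which excludes mass at $v=-\infty$. By symmetry and Step 1, $\Lambda_+=\Lambda_-=:\Lambda$, and $\Lambda$ is carried by $0<|v|<\infty$.

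Now let $f$ be compactly supported in $v<0$. On its support define $\theta(u)>0$ by $\E[e^{\theta(\eps+\sigma)}\mid u]=1$. Then $\theta=2|h|(1+o(1))$ and $d\theta/du=O(K)$. Replace $e^{-\lambda\sqrt Kx}$ by $e^{-\theta x}$, whose mean is unchanged by the free move. The same calculation gives
\[
\Lambda\big((f'+2\kappa|v|f)G\big)=0 .
\]
Together with symmetry, this shows that $v$ has density proportional to $e^{-\kappa v^2}$ under $\Lambda$.

\emph{Step 3: from reflections to time averages.} Let $F(X,Y)$ be either smooth and compactly supported, or identically one. Put
\[
\Psi(X,Y)=\int_0^YF(X+Y-s,s)\,ds,
\]
so that $(\partial_Y-\partial_X)\Psi=F$ and $\Psi(X,0)=0$. For $f\ge0$ compactly supported in $v<0$, take the test function
\[
\frac{f(v)}{\eps|h|}\Big[\Psi(\hat x,\hat y)-\Psi(0,\hat g)\,e^{-\theta x}\Big].
\]
Its increment has three parts.
\begin{itemize}
\item The free move contributes $-fF+O(\eps/\sqrt K)$ on average.
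\item The function vanishes at $x=0$. Reflection from $x=-\ell_+$ therefore contributes
\[
(\ell_+/\eps)\,f\,[(2+o(1))\Psi(0,\hat g)+o(1)].
\]
\item Reflection at $y=0$ contributes $O(\ell_-/\sqrt K)=o(\ell_-/\eps)$. For the first term this follows from $\Psi(X,0)=0$. For the second, use $x=g+O(1)$ and $\Psi(0,\hat g)=O(\eps g)$, which give the bound $O(\ell_-)(K^{-1/2}+g+\sqrt Kg^2)e^{-\theta g}$.
\end{itemize}

With $F=1$ we find that $\Lambda_+(f\hat g)$ stays bounded. By symmetry and Step 2, $\Lambda$ has no mass at $\hat g=\infty$. By (\ref{marg}), neither has $P$. Then (\ref{exc2}) with $w_0=2$ shows that $P$, like $\Lambda$, has no mass at $v=0$ or $v=\pm\infty$.

With $F$ compactly supported we obtain
\begin{equation}\label{final}
P\big(f(v)F(\hat x,\hat y)\big)=2\Lambda\Big(f(v)\int_0^{\hat g}F(\hat g-s,s)\,ds\Big).
\end{equation}
By symmetry and the preceding paragraph, this extends to all bounded $f$.

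Take $f=1$ and $F=G(X+Y)$. Then (\ref{final}) and (\ref{marg}) give $P(G)=2P(\hat gG)$ for every compactly supported $G$. Hence $\hat g=1/2$ almost surely. Equation (\ref{final}) now says that $\hat x$ is uniform on $[0,1/2]$ and independent of $v$, and that $v$ has the Gaussian law found in Step 2. \done

\section{Conclusion}

For $1/2\le R<1$ and any spread $\eta>0$ of the form considered, the three-group game with large $N$ and $|d|$ changes from segregation to clustering at a population of order $d^2$. The bounds remain uniform as $R\to1$, which confirms the intermittency correction of Ref.~\cite{chen2} in this setting.

The gap distribution used to derive that correction does not hold for $(1-R)^4\ll N/d^2\ll1$. The uniform law found here and the predicted exponential law have the same density $1-R$ at the origin. The correction uses only this density, which explains why it nevertheless gives the right variance of $N_d$.

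Two questions are left open. Our constants $c$ and $C$ are far apart, and we have not shown that there is a single crossing between them. We have also not treated exactly equal thresholds. At $\eta=0$, any $H$ of period one with $|H'|<1$ solves the fluid equations, so the approach to equilibrium in Proposition \ref{slow} would need a different mechanism.

\end{document}
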